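\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Linear Stackelberg Equilibria in Scalar Multi-Stage\\
Gaussian Signaling Games: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the finite-horizon signaling game in which a scalar
Gauss--Markov source is sent over a scalar Gaussian channel with noiseless
feedback, under quadratic costs, a constant bias and a positive price on power.
A theorem of Sar{\i}ta\c{s}, Y\"uksel and Gezici states that the Stackelberg
equilibria are linear, and that they are non-informative above an explicit price.
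We give a short, self-contained proof that invokes neither the entropy power
inequality nor any rate-distortion or mutual information bound. The proof finds
all equilibria: they are linear up to signs that may depend on past channel
outputs, and this qualification cannot be dropped. It also shows that the price
threshold is exact. Separately, we show by an example with unbounded support that
the finite-bin claim of the same paper for repeated cheap talk needs a further
hypothesis.
\end{abstract}

\section{Introduction}

In a signaling game, an encoder observes a source and sends signals to a decoder
whose preferred actions differ from its own. When the game lasts several stages,
an early non-linear signal makes the decoder's later beliefs non-Gaussian, even
for a Gaussian source. A proof that linear policies are optimal must show that
this never helps. This paper gives a direct argument for that fact.

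The game is as follows. For $k=0,\dots,N-1$, the source and the channel output are
\[
m_k=g\,m_{k-1}+s_k\eta_k,\qquad y_k=x_k+w_k,\qquad m_{-1}=0,
\]
where $g\in\mathbb R$, $s_k\ge0$, and the variables $\eta_k\sim\mathcal N(0,1)$ and
$w_k\sim\mathcal N(0,n_k)$ are all independent. The variances $n_k$ and
$\sigma_k^2\triangleq\E[m_k^2]$ are positive and may vary with $k$. We write
$y_{[0,k]}=(y_0,\dots,y_k)$. The encoder sends
$x_k=\gamma^e_k(m_{[0,k]},y_{[0,k-1]})$ and the decoder plays
$u_k=\gamma^d_k(y_{[0,k]})$, where the policies are arbitrary Borel functions.
For a bias $b\in\mathbb R$ and a price $\lambda>0$, their costs are
\[
J^e=\E\sum_{k=0}^{N-1}\big[(m_k-u_k-b)^2+\lambda x_k^2\big],\qquad
J^d=\E\sum_{k=0}^{N-1}(m_k-u_k)^2 .
\]
In a \textbf{Stackelberg equilibrium}, the decoder best responds to the announced
encoder policy, and the encoder minimizes $J^e$ in anticipation of that response.
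An equilibrium is \emph{non-informative} if the channel outputs are independent
of the source. Policies that agree almost surely are identified.

Our subject is the main result of Sar{\i}ta\c{s}, Y\"uksel and Gezici on this
game \cite[Theorem 3.3]{SYG}. Let
\[
\lambda^*\triangleq\max_{k\le N-1}\ \frac{\sigma_k^2}{n_k}\sum_{i=0}^{N-k-1}g^{2i}.
\]
Their theorem states that the only equilibrium is non-informative when
$\lambda\ge\lambda^*$, and that equilibria are linear otherwise.

\subsection{Literature Review}

The optimality of linear transmission in a single stage is classical
\cite{Goblick}, and the multi-stage team problem was treated by Bansal and
Ba\c{s}ar \cite{BB}. The proof in \cite{SYG} adapts their method. It builds a
recursion for mutual information from the Gaussian capacity formula and two
extremal lemmas \cite[Lemmas 11.3.1 and 11.3.2]{YB}. The threshold is then found
by differentiating the resulting bound backwards through the stages. Thresholds
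under a different kind of misalignment were recently obtained in \cite{MVL}.

The simplest earlier route to the distortion bound that we know is the entropy
power method of Freudenberg, Middleton and Solo \cite{FMS}, stated there for
policies whose signals have well-defined differential entropies; see \cite{KKKH}
for rate-limited channels. That method combines the maximum entropy property, the
capacity bound and the conditional entropy power inequality. The last of these
carries the difficulty of non-Gaussian beliefs and needs its own proof. To show
that \emph{every} equilibrium is linear, one must also follow the equality cases
through these inequalities.

Our argument borrows three devices. Rotating two Gaussian coordinates and
conditioning on one of them comes from Rioul's proof of the entropy power
inequality \cite{Rioul}, which is the work closest to ours in technique. Applying
the posterior distribution function after each channel use is the idea of
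posterior matching \cite{SF}, used here to analyze an arbitrary encoder. The
closing integration by parts is the one in Talagrand's proof of his
transportation inequality \cite{Tal}. In addition, \eqref{eq:gibbs} below is the
familiar Gibbs calculation behind the capacity formula.

\subsection{Contributions}

\begin{itemize}
\item[(i)] We replace the information-theoretic part of the proof by one
correlation bound, proved by a change of variables (Lemma~\ref{lem:main}). The
only unknown at each channel use is made exactly standard normal, so the
decoder's non-Gaussian belief never has to be analyzed. Expanding one square then
gives both the known distortion bound and its equality case.
\item[(ii)] We deduce \cite[Theorem 3.3]{SYG} with a complete list of equilibria
(Theorem~\ref{thm:main}). They are linear up to signs known to both players, and
no stronger form of linearity holds (Remark~\ref{rem:sign}). One identity replaces
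the backward differentiation and shows that $\lambda^*$ is exact.
\end{itemize}
Section~\ref{sec:cheap}, which is independent of the rest, comments on the
quantization results of \cite{SYG} for cheap talk.

\section{Multi-Stage Quadratic Gaussian Signaling Games}

For a vector of powers $P\in[0,\infty)^N$, put $\Delta_{-1}=0$ and
\begin{equation}\label{eq:rec}
\Pi_k=g^2\Delta_{k-1}+s_k^2,\qquad
r_k=\sqrt{1+P_k/n_k},\qquad
\Delta_k=\Pi_k/r_k^2 .
\end{equation}
The numbers $\Pi_k$ and $\Delta_k$ will be the error variances of linear
transmission before and after the $k$-th channel use. By induction,
$0<\Pi_k\le\sigma_k^2$.

\subsection{A Correlation Bound for Arbitrary Encoders}

\begin{lem}\label{lem:main}
Fix an encoder with finite powers $P_k=\E[x_k^2]$. For each $k$ there is a standard
normal variable $Z_k$, independent of $y_{[0,k]}$, such that
$\E[m_kZ_k]\ge\sqrt{\Delta_k}$.
\end{lem}

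\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.
Adjoin a standard normal variable $Z_{-1}$ independent of everything else. We
construct side information $G_k$ that includes $y_{[0,k]}$, and a standard normal
variable $Z_k$ independent of $G_k$, with two properties:
\begin{itemize}
\item[(A)] $(Z_k,G_k)$ and $(Z_{-1},\eta_{[0,k]},w_{[0,k]})$ are Borel functions of
each other.
\item[(B)] $m_k=\sqrt{\Delta_k}\,T_k(Z_k)$ for a continuous increasing function
$T_k$ determined by $G_k$, and $\log T_k'(Z_k)$ is integrable with non-negative
mean.
\end{itemize}
For $k=-1$, take $G_{-1}$ empty and $T_{-1}(z)=z$. Suppose that stage $k-1$ is
done. All functions below are jointly Borel in their argument and in the
variables that determine them.

\emph{Source update.} Let $a=g\sqrt{\Delta_{k-1}/\Pi_k}$ and $c=s_k/\sqrt{\Pi_k}$,
so that $a^2+c^2=1$. Put
\[
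\xi=aZ_{k-1}+c\eta_k,\qquad \zeta=-cZ_{k-1}+a\eta_k,\qquad H=(G_{k-1},\zeta).
\]
By rotation invariance, $\xi$ is standard normal and independent of $H$.
Moreover, $m_k=\sqrt{\Pi_k}\,S(\xi)$, where
\[
S(z)=a\,T_{k-1}(az-c\zeta)+c\,(cz+a\zeta)
\]
is increasing whatever the sign of $a$. The slope
$S'(\xi)=a^2T_{k-1}'(Z_{k-1})+c^2$ lies between $T_{k-1}'(Z_{k-1})$ and $1$. Its
logarithm is therefore integrable, and by concavity
\begin{equation}\label{eq:source}
\E\log S'(\xi)\ge a^2\,\E\log T_{k-1}'(Z_{k-1})\ge0 .
\end{equation}

\emph{Channel update.} By (A), $x_k=X(\xi)$ for a Borel function $X$ determined
by $H$, and $w_k$ is independent of $(\xi,H)$. Let $\psi$ be the density of $w_k$.
Given $H$, the output $y_k$ has density $p(y)=\int\varphi(z)\psi(y-X(z))\,dz$.
Given $G_k\triangleq(H,y_k)$, the variable $\xi$ has the positive density
\begin{equation}\label{eq:bayes}
f(z)=\varphi(z)\,\psi(y_k-X(z))\,/\,p(y_k).
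\end{equation}
Define
\[
R(z)=\Phi^{-1}\Big(\int_{-\infty}^z f\Big),\qquad
Z_k=R(\xi),\qquad T_k=r_k\,S\circ R^{-1}.
\]
Then $R$ is an increasing homeomorphism of $\mathbb R$, the variable $Z_k$ is
standard normal given $G_k$, and $m_k=\sqrt{\Delta_k}\,T_k(Z_k)$. Property (A)
holds because $(Z_k,G_k)$ and $(\xi,H,w_k)$ determine each other.

We have $R'=f/\varphi(R)$ almost everywhere. Since $\xi$ has a density given $G_k$,
\[
R'(\xi)=\frac{\varphi(\xi)}{\varphi(Z_k)}\cdot\frac{\psi(w_k)}{p(y_k)}
\qquad\text{almost surely}.
\]
The logarithm of the first factor has mean zero, as $\xi$ and $Z_k$ are both
standard normal. Let $q$ be the $\mathcal N(0,P_k+n_k)$ density. Then
\[
\log q+1-q/p\le\log p\le\log\psi(0),\qquad
\E[q(y_k)/p(y_k)]=1,\qquad \E[y_k^2]=P_k+n_k .
\]
Hence $\log R'(\xi)$ is integrable, and
\begin{equation}\label{eq:gibbs}
\E\log R'(\xi)\le\E\log\psi(w_k)-\E\log q(y_k)=\log r_k .
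\end{equation}
By the chain rule, $T_k'(Z_k)=r_kS'(\xi)/R'(\xi)$. Thus \eqref{eq:source} and
\eqref{eq:gibbs} give (B).

\emph{The correlation.} Every increasing function $T$ satisfies
$z(T(z)-T(0))\ge z\int_0^zT'\ge0$. Integrating against $\varphi$ and exchanging
the integrals gives $\int zT\varphi\ge\int T'\varphi$. Apply this to $T_k$,
conditionally on $G_k$:
\[
\E[m_kZ_k]/\sqrt{\Delta_k}\ \ge\ \E\,T_k'(Z_k)\ \ge\ 1+\E\log T_k'(Z_k)\ \ge\ 1.
\qedhere
\]
\end{proof}

\subsection{Stackelberg Equilibria for Scalar Gauss--Markov Sources}

\begin{thm}\label{thm:main}
Consider the $N$-stage scalar game of Section~1, with $\lambda>0$.
\begin{itemize}
\item[(i)] The function $F(P)=\sum_k(\Delta_k+\lambda P_k)$ has a unique minimizer
$P^*$ on $[0,\infty)^N$. The Stackelberg equilibria are exactly the pairs
\begin{equation}\label{eq:lin}
x_k=\varepsilon_k\sqrt{\frac{P_k}{\Pi_k}}\,(m_k-gu_{k-1}),\qquad
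u_k=gu_{k-1}+\varepsilon_k\frac{\sqrt{P_k\Pi_k}}{P_k+n_k}\,y_k,\qquad u_{-1}=0,
\end{equation}
where $P=P^*$ and each $\varepsilon_k\in\{-1,1\}$ is a Borel function of
$y_{[0,k-1]}$.
\item[(ii)] If $\lambda\ge\lambda^*$, the only equilibrium is the non-informative
one, $x_k=u_k=0$. If $\lambda<\lambda^*$, every equilibrium is informative.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Lower bound.} The decoder's best response is $u_k=\E[m_k\mid y_{[0,k]}]$.
Its error has mean zero, so with $D_k=\E(m_k-u_k)^2$,
\[
J^e=\sum_k(D_k+\lambda P_k)+Nb^2 .
\]
Sending nothing has finite cost, so only finite powers need be considered. Since
$\E[u_kZ_k]=0$, Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:square}
0\le\E\big(m_k-u_k-\sqrt{\Delta_k}\,Z_k\big)^2\le D_k-\Delta_k .
\end{equation}
Thus $J^e\ge F(P)+Nb^2$.

\emph{Attainment.} Use \eqref{eq:lin} with any powers and signs. Suppose that
$m_{k-1}\sim\mathcal N(u_{k-1},\Delta_{k-1})$ given $y_{[0,k-1]}$, which is trivial
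for $k=0$. Then $m_k\sim\mathcal N(gu_{k-1},\Pi_k)$ given $y_{[0,k-1]}$. Hence
$\E[x_k^2]=P_k$, and Gaussian conditioning gives $m_k\sim\mathcal N(u_k,\Delta_k)$
given $y_{[0,k]}$. So the bound is attained for every $P$.

In the variables $t_k=\log r_k^2\ge0$, the function
$\Delta_k=\sum_{j\le k}g^{2(k-j)}s_j^2e^{-(t_j+\dots+t_k)}$ is convex, and
$P_k=n_k(e^{t_k}-1)$. Thus $F$ is strictly convex and coercive in $t$, and has a
unique minimizer $P^*$. An encoder is therefore optimal if and only if $P=P^*$
and $D_k=\Delta_k$ for all $k$.

\emph{Equality.} Suppose that $D_k=\Delta_k$ for all $k$. Then
$m_k-u_k=\sqrt{\Delta_k}\,Z_k$ for all $k$, by \eqref{eq:square}. Fix $k$ and use
the notation of the proof of Lemma~\ref{lem:main}. We obtain
$m_k-gu_{k-1}=\sqrt{\Pi_k}\,\xi$, and so
\[
\xi=\delta+Z_k/r_k,\qquad \delta\triangleq(u_k-gu_{k-1})/\sqrt{\Pi_k}.
\]
Hence \eqref{eq:bayes} is the $\mathcal N(\delta,r_k^{-2})$ density. Take
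logarithms. For almost every $H$, and Lebesgue-almost every $z$ and value $y$ of
$y_k$,
\[
(y-X(z))^2=P_kz^2-2(P_k+n_k)\,\delta z+C,
\]
where $\delta$ and $C$ do not depend on $z$. Subtracting this identity at two
values of $y$ shows that $X(z)=\alpha z+\kappa$ almost everywhere, with $\alpha$
and $\kappa$ determined by $H$. The coefficient of $z^2$ gives $\alpha^2=P_k$, and
then $\E[x_k^2]=P_k$ forces $\kappa=0$. The coefficient of $z$ gives
$\alpha y_k=(P_k+n_k)\delta$. These relations are \eqref{eq:lin}, with
$\alpha=\varepsilon_k\sqrt{P_k}$.

It remains to see that $\alpha$ depends only on $y_{[0,k-1]}$. The last relation
makes it a function of $y_{[0,k]}$. Also, $y_k=\alpha\xi+w_k$ is
$\mathcal N(0,P_k+n_k)$ given $H$, so it is independent of $(\alpha,y_{[0,k-1]})$.
Hence $\alpha=\E[\alpha\mid y_{[0,k]}]=\E[\alpha\mid y_{[0,k-1]}]$. This proves (i).

\emph{Threshold.} Subtract $\Delta_k(1+P_k/n_k)=g^2\Delta_{k-1}+s_k^2$ from
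$\sigma_k^2=g^2\sigma_{k-1}^2+s_k^2$, where $\sigma_{-1}=0$, and iterate:
\begin{equation}\label{eq:gain}
\sigma_k^2-\Delta_k=\sum_{j\le k}g^{2(k-j)}\,\frac{P_j\Delta_j}{n_j}.
\end{equation}
Summing over $k$ gives
\[
F(P)-F(0)=\sum_{j=0}^{N-1}P_j\Big(\lambda-\frac{\Delta_j}{n_j}
\sum_{i=0}^{N-j-1}g^{2i}\Big).
\]
Note that $\Delta_j<\sigma_j^2$ whenever $P_j>0$. If $\lambda\ge\lambda^*$, the
right side is therefore positive for all $P\ne0$, so $P^*=0$. If
$\lambda<\lambda^*$, spend power only at a stage $j$ that attains the maximum in
$\lambda^*$. Since $\Delta_j\to\sigma_j^2$ as $P_j\to0$, the right side is negative
for small $P_j>0$. Thus $P^*\neq0$, and every equilibrium has $D_k<\sigma_k^2$ for
some $k$. This proves (ii).
\end{proof}

\begin{rem}\label{rem:sign}
The choice $\varepsilon_k\equiv1$ gives an equilibrium that is linear in all its
arguments. Every other equilibrium differs from it only by sign changes that the
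decoder undoes. The linearity statement of \cite[Theorem 3.3]{SYG} has to be read
in this sense. For example, let $N=2$, $g=0$ and $\lambda<\sigma_1^2/n_1$. The
stages decouple and $P_1^*>0$. Then
$x_1=\operatorname{sgn}(y_0)\sqrt{P_1^*}\,m_1/\sigma_1$ belongs to an equilibrium,
but it is not affine in $(m_0,m_1,y_0)$.
\end{rem}

\begin{rem}
Nothing is lost by assuming $\lambda>0$, because no equilibrium exists for
$\lambda=0$. Large powers make $\sum_kD_k$ arbitrarily small. However, $D_0>0$ for
every encoder, since $m_0$ has a density given $y_0$.
\end{rem}

The discounted result \cite[Corollary 3.1]{SYG} also follows from
\eqref{eq:gain}; see Appendix~\ref{app:disc}.

\begin{cor}\label{cor:disc}
Let the horizon be infinite, with the costs of stage $k$ weighted by $\beta^k$,
where $0<\beta<1$ and $\beta g^2<1$. Assume that $\sum_k\beta^k\sigma_k^2<\infty$,
as holds whenever the $s_k$ are bounded. If
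$\lambda\ge\sup_k\sigma_k^2/\big(n_k(1-\beta g^2)\big)$, the only Stackelberg
equilibrium is $x_k=u_k=0$.
\end{cor}

\section{Multi-Stage Cheap Talk}\label{sec:cheap}

The paper \cite{SYG} also studies cheap talk, where $y_k=x_k$, $\lambda=0$ and the
source need not be Gaussian. Its quantization results concern \textbf{Nash
equilibria}, in which each deterministic policy is a best response to the other.
The final-stage result \cite[Theorems 2.3 and 2.5]{SYG} follows directly from the
separation argument of Crawford and Sobel \cite{CS}, and we claim no novelty for
part (i) below.

The all-stage result \cite[Theorem 2.4]{SYG} asserts, for an i.i.d.\ source, that
every stage has finitely many bins whenever the single-stage game has finitely
many equilibria, each with finitely many bins. Part (ii) shows that this fails
without a further hypothesis. In the example, the choice of continuation
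equilibrium acts as burned money in the sense of \cite{AB}. Both parts are proved
in Appendix~\ref{app:cheap}.

\begin{prop}\label{prop:cheap}
\begin{itemize}
\item[(i)] Let the source be real and square-integrable, and let $b\ne0$. In every
Nash equilibrium, for almost every $x_{[0,N-2]}$, the conditional support of
$u_{N-1}$ consists of points at least $2|b|$ apart. The action $u_{N-1}$ is almost
surely a point of this support nearest to $m_{N-1}-b$.
\item[(ii)] For $b=-2$, there is an i.i.d.\ source with unbounded countable support
for which the single-stage game has exactly two equilibrium partitions, with one
and two bins, while the two-stage game has an equilibrium that fully reveals $m_0$.
\end{itemize}
\end{prop}

\section{Concluding Remarks}

For the scalar game with noiseless feedback and a positive price on power, we
derived the Stackelberg equilibria from one correlation bound. The square
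\eqref{eq:square} gives the optimality of linear policies and their uniqueness up
to signs, and the identity \eqref{eq:gain} gives the exact threshold. The argument
uses monotone maps of the line and makes no claim about vector sources.

\appendix

\section{Proof of Corollary~\ref{cor:disc}}\label{app:disc}

Take an encoder with finite cost and $P\ne0$. Multiply \eqref{eq:gain} by $\beta^k$
and sum the non-negative terms. Since $\Delta_j<\sigma_j^2$ whenever $P_j>0$,
\[
\sum_k\beta^k(\sigma_k^2-\Delta_k)
=\sum_j\frac{\beta^jP_j\Delta_j}{n_j(1-\beta g^2)}
<\lambda\sum_j\beta^jP_j<\infty .
\]
By \eqref{eq:square}, it follows that
$\sum_k\beta^k(D_k+\lambda P_k)>\sum_k\beta^k\sigma_k^2$. So this encoder is
strictly worse than sending nothing. \qed

\section{Proof of Proposition~\ref{prop:cheap}}\label{app:cheap}

(i) Write $h=x_{[0,N-2]}$ and drop the index $N-1$, so that $u=\E[m\mid h,x]$. Let
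$\chi(h,\cdot)$ be the conditional quantile function of $x$ given $h$, let $U$ be
an independent uniform variable, and put $u'=\gamma^d(h,\chi(h,U))$. Given $h$, the
actions $u$ and $u'$ are independent and identically distributed.

For each value of $U$, the encoder could send $\chi(h,U)$ whenever this lowers the
final cost, without affecting any other cost. Hence
\[
(m-b-u)^2\le(m-b-u')^2\qquad\text{almost surely}.
\]
Conditioning on $(h,x,U)$ gives $b^2\le(u-u'-b)^2$. The same holds with $u$ and
$u'$ exchanged, so almost surely $u=u'$ or $|u-u'|\ge2|b|$. This separates the
points of the conditional support. Each of them is then an atom, and the displayed
inequality gives the nearest-point property.

\medskip\noindent
(ii) Let $a_0<a_1<\cdots$ be the points $0,5,7,12,14,\dots$, whose gaps alternate
between $5$ and $2$. Give $a_0$ mass $\frac15$, and give $a_i$ mass
$\frac{36}{5}10^{-i}$ for $i\ge1$. Then
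\[
\E[m\mid m\ge a_i]\le a_i+\tfrac59\quad(i\ge1),\qquad
\mu\triangleq\E[m\mid m>0]=\tfrac{520}{99}.
\]

\emph{One stage.} The encoder chooses an action nearest to $m+2$, so the bins are
runs of consecutive points. Let $t$ be the largest point of a bin other than the
last. Let $u\le t$ be the action of that bin and $u'$ the next action. Optimality
at $t$ requires
\[
u'-t\ge4+(t-u).
\]
Now $u'$ exceeds the successor of $t$ by at most $\frac59$. So the gap after $t$
is $5$, which means $t\in7\mathbb Z$, and $t-u\le\frac{14}9$.

If $t>0$, the point $t-2$ is not in $7\mathbb Z$, so it cannot end a bin. It
therefore shares the bin of $t$, and it has ten times the mass of $t$. This gives
$t-u\ge\frac{20}{11}>\frac{14}9$, a contradiction.

The only candidates are thus the one-bin partition and $\{0\},\{m>0\}$. Both are
equilibria, the latter because $2\le\mu/2\le7$. The encoder's expected cost is
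higher in the former by $K=\frac4{25}\mu^2\in(4,5)$.

\emph{Two stages.} Let $x_0=m_0$ and $u_0=x_0$, with messages outside the support
treated as $0$. In the second stage, play the one-bin equilibrium if
$x_0\in7\mathbb Z$ and the two-bin equilibrium otherwise. The decoder is best
responding, and so is the encoder in the second stage.

Reporting the support point $m_0+d$, with $d\ne0$, changes the encoder's first
cost by $d(d-4)$. If $m_0\in7\mathbb Z$, this change is at least $5$, and the later
saving is at most $K<5$. If $m_0\notin7\mathbb Z$, no later saving is possible, and
only $d=2$ lowers the first cost. It saves $4$ and costs $K>4$ later. Hence
truthful reporting is optimal. \qed

\end{document}
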